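# How Much Can Hand-Picked Chain-of-Thought Examples Tell a Language Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tutunov et al. (2023) bound the error of few-shot chain-of-thought prompting by a product of ambiguity factors, one per example. We determine how small the error and these factors can be when the examples are freely selected. We work with their Bayesian model and $K$ equally likely contexts. We assume a fixed, finite, strictly positive law of messages given intentions, and a stopping decision that depends only on the text. For a fixed number $N$ of examples, each longer than an explicit multiple of $\log K$, the best error attainable for all contexts on a task that tells them apart is $K^{\alpha_N+o(1)}e^{-DT}$. Here $T$ is the total number of thoughts, and $D$ and $\alpha_N$ are explicit. The product bound cannot fall below $K^{N\alpha_1-o(1)}e^{-DT}$ for all contexts, whereas $\alpha_N=O(N/\log N)$. We also find the asymptotically shortest low-ambiguity examples and the exact exponential trade-off between their ambiguity and their rarity.

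## 1 Introduction

Large language models (LLMs) often reason better after seeing a few worked solutions, a technique called chain-of-thought (CoT) prompting (Wei et al., 2022). Tutunov et al. (2023) explain this with a two-level model. A hidden context drives a sequence of hidden intentions, and each intention produces one message. For an LLM that matches the language distribution, they bound the prompting error by

$$
\eta\prod_{k=1}^N\frac{\epsilon(Z_k)}{1-\epsilon(Z_k)},\tag{1}
$$

where $\epsilon(Z_k)$ is the ambiguity of the $k$-th example and $\eta$ depends on the task. To make (1) small, they propose selecting examples carefully and making them long. We ask how far these two remedies can go.

**Upper Bounds for Prompting:** Bayesian accounts of in-context learning were developed by Xie et al. (2022), Wies et al. (2023) and Jiang (2023). Hu et al. (2024) prove exponential convergence for CoT and include pretraining error. Jiao et al. (2026) extend the ambiguity approach, and Tong et al. (2026) obtain exponential rates for several prompt formats. These bounds take the ambiguity or separation of the tasks as given. We determine which values are possible at a given length.

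**Communication with Feedback:** In the model of Tutunov et al., an intention may depend on all earlier messages of its chain, a feature they call relevance. This makes a language a code for a noisy channel with feedback. Burnashev (1976) found the optimal error exponent of variable-length feedback codes. Yamamoto and Itoh (1979) attained it by first naming and then confirming the transmitted word, an idea we use. Nakiboğlu and Zheng (2012) treat fixed lengths with rare erasures.

Prompting differs in two ways. First, a selected example may be extremely improbable. The closest setting is the postselected communication of Ji, Regula and Wilde (2023). They compute capacities under entanglement or nonsignalling assistance, and suggest studying the trade-off with the acceptance probability. Second, examples are independent given the context, so feedback is lost between them.

**Contributions of This Study:** We fix a finite, strictly positive channel from intentions to messages, with a uniform prior and uninformative stopping (Assumption 3.1). For fixed $N$, sufficiently long examples and a task that tells the $K$ contexts apart, our main result reads informally as

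$$
\min_{\texttt{Language}}\ \max_{\texttt{Context}}\ \min_{\texttt{Examples}}\ \texttt{Error}=K^{\alpha_N+o(1)}e^{-DT}.
$$

The lower bound holds for almost all contexts of every such language. The matching language is built from polynomial codes, and in it (1) overestimates the error by a power of $K$ whenever $N\ge2$. Section 4 gives the cost of good examples in length and in rarity. It also shows that relevance is needed to reach the optimum.

## 2 Example Selection Formulation

### 2.1 Languages over a Fixed Lexicon

Let $\Theta$ be the set of non-terminal intentions and $\mathcal X$ the set of messages. We call the law $W(x|\theta)$ of a message given its intention the *lexicon*. A *language over $W$* has $K\ge2$ contexts and generates a chain by

$$
c\sim q(c),\qquad \theta_i\sim q(\cdot\,|\,z_{<i},\theta_{<i},c),\qquad z_i\sim W(\cdot|\theta_i),
$$

until a terminal intention ends it. The rule for choosing intentions is arbitrary and may be randomised. The *length* of a chain is its number of messages, including the opening question and excluding the stop token. We only consider chains of positive probability. Logarithms are natural unless a base is shown.

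**An example of a lexicon:** The *binary lexicon* has $\Theta=\mathcal X=\{0,1\}$. Its message equals the intention with probability $4/5$.

### 2.2 Selected Examples in LLMs

As in Tutunov et al., the examples $\mathbf Z=(Z_1,\dots,Z_N)$ and the chain that starts with the task $x_0$ are independent given the context. The LLM predicts the continuation $y$ of $x_0$ by

$$
p_{\rm LLM}(y|x_0,\mathbf Z)=\sum_c q(c|x_0,\mathbf Z)\,q(y|x_0,c).
$$

Its error for context $c$ is the total variation distance

$$
\mathrm{err}_c(\mathbf Z)=\mathrm{TV}\big(p_{\rm LLM}(\cdot|x_0,\mathbf Z),\,q(\cdot|x_0,c)\big).
$$

Their proof bounds the posterior weight of the wrong contexts, so (1) also bounds this distance.

A lower bound requires the contexts to disagree about the answer. We call $x_0$ *discriminating* if each context $c$ has a set $Y_c$ of continuations with $q(Y_c|x_0,c)\ge q(Y_c|x_0,c')+\frac12$ for all $c'\ne c$.

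**Ambiguity and Odds:** The ambiguity $\epsilon(Z)$ is one minus the posterior probability of the context and intentions that generated $Z$. Under a uniform prior, the odds against $c$ are

$$
o_c(\mathbf Z)=\sum_{c'\ne c}\ \prod_{k=1}^N\frac{q(Z_k|c')}{q(Z_k|c)}.
$$

For one chain from $c$ we have $\epsilon(Z)/(1-\epsilon(Z))\ge o_c(Z)$, with equality if the intention rule is deterministic. We call each $c'\ne c$ a *rival*.

## 3 Selected Examples Have an Exact Limit

All our results use the following assumption.

**Assumption 3.1.** The prior on contexts is uniform. The lexicon is finite and does not vary with $K$. Its entries are positive, and its rows $W(\cdot|\theta)$ are not all equal. At each step, the probability of stopping is a function of the previous messages alone.

Some restriction on stopping is necessary. Otherwise each context could own a word and stop as soon as the text departs from it. This would give zero ambiguity at length $\lceil\log_{|\mathcal X|}K\rceil+1$, however noisy the lexicon.

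Define

$$
u(x)=\max_\theta W(x|\theta),\qquad D=\max_{x,\theta}\log\frac{u(x)}{W(x|\theta)},
$$

$$
A(\theta,x)=D-\log\frac{u(x)}{W(x|\theta)},\qquad B(x)=\min_\theta A(\theta,x).
$$

Thus $D>0$ is the most evidence one message can carry. Against a rival that uses $\theta$, the message $x$ falls short of this by at least $A(\theta,x)$.

Let $\mathcal R$ be the convex hull of the points

$$
\big(H(V),\ \mathbb E_{x\sim V}A(\theta,x),\ \mathbb E_{x\sim V}B(x)\big),
$$

where $\theta\in\Theta$, $V$ is a distribution on $\mathcal X$, and $H$ is entropy. This set is compact, and its points $(h,a,b)$ satisfy $0\le b\le a\le D$. Put

$$
\boxed{\ \alpha_N=\min_{(h,a,b)\in\mathcal R,\ h>0}\ \frac{\max\{h+Na,\ D+(N-1)b\}}{h}.\ }\tag{2}
$$

**Main Theorem:** We use the following setting.

---
**Problem Setup**

- The lexicon $W$, the number of examples $N$ and a tolerance $\zeta\in(0,1)$ are fixed.
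- The examples have prescribed lengths $m_1,\dots,m_N\ge(\alpha_N/D+\zeta)\log K$, with total $T$.
- For each context, any $N$ chains of these lengths may be selected as its prompt.

---

**Theorem 3.2.** *Under Assumption 3.1 and the setup above, the following hold for all $K\ge K_0(W,N,\zeta)$.*

*(i) In every language over $W$ and for every discriminating task, all but at most $K^{1-\zeta/(2\alpha_N)}$ contexts $c$ satisfy*
$$\mathrm{err}_c(\mathbf Z)\ge K^{\alpha_N-\zeta}e^{-DT}\quad\text{for every prompt }\mathbf Z.$$

*(ii) There is a language over $W$, with a deterministic intention rule and a discriminating task, in which every context $c$ has a prompt with*
$$\mathrm{err}_c(\mathbf Z)\le K^{\alpha_N+\zeta}e^{-DT}.$$

*Both statements also hold with $o_c$ in place of $\mathrm{err}_c$, and then (i) needs no task.*

To read (2), suppose that each example spends $(\log K)/h$ steps naming its context and the remaining steps confirming it. The term $h+Na$ accounts for the bulk of the rivals. There are $K$ of them, and each naming step loses $a$ against them. The term $D+(N-1)b$ accounts for a rival that shares almost the whole name in one example.

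*Proof sketch.* Appendix A gives the full proof. For (i), cut each example at the first step where its context becomes the most likely one. Each resulting prefix identifies the context, so it has entropy about $\log K$. A random rival gives the first term of (2). A rival that was at least as likely just before the cut gives the second.

For (ii), contexts are polynomials, and example $k$ lists their coefficients around the $k$-th of $N$ points. A context that sees the text leave its own name chooses intentions that make the other names unlikely. It gives priority to names that are close to its own in the *other* examples. Although it cannot see those examples, it knows which contexts resemble it there. $\square$

## 4 What Do Good Examples Cost?

Tutunov et al. require examples with ambiguity at most $\delta<1/2$. Their Lemma 4.3 provides an unspecified length threshold, assuming that ambiguity vanishes with length. Let $m^*(K,\delta)$ be the least length at which some language over $W$ has such an example for each of its $K$ contexts.

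**Corollary 4.1.** *Under Assumption 3.1, as $K\to\infty$ and uniformly in $\delta\in(0,\frac12)$,*
$$
m^*(K,\delta)=\frac1D\Big[(\alpha_1+o(1))\log K+\log\frac{1-\delta}{\delta}\Big].
$$

Next we compare (1) with the optimum. Since $\alpha_1\le\alpha_N$, the odds form of Theorem 3.2(i) applies to each example separately. In every language, for all but $o(K)$ contexts, the product in (1) is therefore at least

$$K^{N(\alpha_1-\zeta)}e^{-DT},$$

whichever examples are selected. The prefactor does not help, since $\eta=2\epsilon(x_0)/(1-\epsilon(x_0))\ge2(K-1)e^{-D}$. The optimal power of $K$ is smaller, and is even sublinear in $N$.

**Proposition 4.2.** *Let $\Delta=\min\{A(\theta,x'):A(\theta,x)=0,\ x'\ne x\}$. Then*
$$
\alpha_N\le N\alpha_1-(N-1)\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\alpha_N\log N}{N}=\Delta .
$$

For the binary lexicon, $D=\Delta=\log4$ and $\mathcal R=\{(h,pD,0):0\le p\le1,\ 0\le h\le H(p)\}$. Balancing the two terms in (2) gives $\alpha_N=D/H(p)$, where $p\in(0,\frac12]$ solves $H(p)+NpD=D$.

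| $N$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Lower limit $N\alpha_1$ on the power of $K$ in (1) | 2 | 4 | 8 | 16 |
| Optimal power $\alpha_N$ (rounded) | 2 | 2.32 | 3.06 | 4.37 |

**Limited Selection:** The best examples may be very rare, so we also ask what a limited pool of sampled chains can provide. Consider languages whose chains all have length $m$. Suppose that a chain drawn from any context satisfies $\epsilon/(1-\epsilon)\le\rho<1$ with probability at least $\pi$. Call $(R,E,S)$ *achievable* if some sequence of such languages with $m\to\infty$ has

$$
K\ge e^{m(R-o(1))},\qquad \rho\le e^{-m(E-o(1))},\qquad \pi\ge e^{-m(S+o(1))}.
$$

Let $\mathcal L$ be the closed convex hull of the points

$$
(h,g,s)=\Big(I(U;X),\ \ \mathbb E\log\frac{W(X|\theta(U))}{W(X|\bar\theta)},\ \ \mathbb E\log\frac{\Pr(X|U)}{W(X|\theta(U))}\Big).
$$

Here $(U,X)$ is any pair of finite random variables with $X\in\mathcal X$, the map $\theta(\cdot)$ takes values in $\Theta$, and $\bar\theta\in\Theta$ is constant.

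**Theorem 4.3.** *Under Assumption 3.1, a triple with $R,E>0$ and $S\ge0$ is achievable if and only if there are $\tau\in[0,1]$ and $(h_1,g_1,s_1),(h_2,g_2,s_2)\in\mathcal L$ with*
$$
R\le\tau\min\{h_1,g_1\},\qquad E\le(1-\tau)g_2,\qquad S\ge\tau s_1+(1-\tau)s_2 .
$$

At $S=0$, the message $X$ must follow $W(\cdot|\theta(U))$, and then $g\ge h$. The region becomes $R/C+E/D_{\rm KL}\le1$, where $C$ is the Shannon capacity of $W$ and $D_{\rm KL}$ is the largest divergence between two rows. This is Burnashev's line, which Theorem 4.3 extends to every amount of selection.

For the binary lexicon, the case $S=0$ requires about $3.6\log_2K+0.83\log_2(1/\rho)$ thoughts. Free selection requires about $\log_2K+0.5\log_2(1/\rho)$.

**Languages without Relevance:** The dependence of intentions on earlier messages is needed for Theorem 3.2(ii).

**Proposition 4.4.** *Take the binary lexicon under Assumption 3.1, and suppose that the intention rule ignores earlier messages. For any prescribed example lengths with total $T$, some context has $o_c(\mathbf Z)\ge(K-1)\,2^{-TK/(K-1)}$ for every prompt.*

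For large $K$ and long prompts, the best factor per thought is thus $1/4$ with relevance, and no better than about $1/2$ without it. Appendices B and C prove the results of this section.

## 5 Conclusion

For a fixed positive lexicon with uninformative stopping, we found the optimal error of selected CoT examples up to a factor $K^{o(1)}$. The product of ambiguities has the right rate per thought, but pays the full cost of naming the context in every example. The optimal total cost is sublinear in the number of examples. The languages that attain it are engineered, and we do not claim that natural language is among them.

**Future Work:** Theorem 3.2 fixes $N$ before letting $K$ grow, and assumes that each example is long enough to name its context. Prompts made of many shorter examples remain open. So does the extension of Theorem 4.3 to several examples.

## A Proof of Theorem 3.2

### A.1 From error to odds

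Let $P_{c,v}$ be the law of the next intention given the context $c$, the previous messages $v$, and that the chain continues. Put $q_c(x|v)=\sum_\theta P_{c,v}(\theta)W(x|\theta)$. By Assumption 3.1, $q(Z|c)$ equals $\prod_iq_c(z_i|z_{<i})$ times a factor independent of $c$. In particular, one message changes any likelihood ratio by a factor of at most $e^D$.

The odds $o'$ against $c$ given $(x_0,\mathbf Z)$ therefore lie between $e^{-D}o_c$ and $e^Do_c$. The error is at most the rivals' posterior weight $o'/(1+o')$. For a discriminating task, testing on $Y_c$ shows that it is at least half of this weight. Hence

$$
\tfrac14e^{-D}\min\{1,o_c\}\le\mathrm{err}_c\le e^Do_c.\tag{3}
$$

Now suppose that each context $c$ has been assigned a prompt, with messages $z_{k,i}(c)$. Writing $x=z_{k,i}(c)$ and $v=z_{k,<i}(c)$, define the *loss*

$$
\xi_{k,i}(c,c')=D+\log\frac{q_{c'}(x|v)}{q_c(x|v)}.
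$$

Then

$$
e^{DT}o_c=\sum_{c'\ne c}\exp\Big(\sum_{k,i}\xi_{k,i}(c,c')\Big).\tag{4}
$$

Since $q_c(x|v)\le u(x)$ and the logarithm is concave, every $c'$, including $c'=c$, satisfies

$$
\xi_{k,i}(c,c')\ \ge\ \sum_\theta P_{c',v}(\theta)A(\theta,x)\ \ge\ B(x)\ \ge\ 0.\tag{5}
$$

### A.2 The lower bound

**Lemma A.1.** *Let the lengths $m_k$ be arbitrary. Suppose that every context has a prompt with $o_c\le e^{\Lambda-DT}$, where $\Lambda<D\min_km_k$. Then, for large $K$,*
$$\Lambda\ge\alpha_N\log K-O(\log\log K),$$
*with constants depending only on $W$ and $N$.*

*Proof.* We may assume $\Lambda\le\alpha_N\log K$.

**Cutting the examples.** Say that $c$ *leads* on a prefix if it gives that prefix a strictly larger likelihood than every rival does. No context leads on the empty prefix.

Suppose that $c$ does not lead on the first $r$ messages of its $k$-th example. Then some rival has $\sum_{i\le r}\xi_{k,i}(c,c')\ge Dr$. Keeping only that rival in (4) and using (5), we get

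$$
\Lambda\ge Dr+\sum_{j\ne k}\sum_{i\le m_j}B(z_{j,i}(c)).\tag{6}
$$

This is impossible for $r=m_k$. So there is a first time $t_k(c)\in\{1,\dots,m_k\}$ at which $c$ leads, and (6) holds with $r=t_k(c)-1$. In particular, $t_k(c)\le1+\Lambda/D$.

Some set $\mathcal S$ of $K'\ge K/(1+\Lambda/D)^N$ contexts therefore shares one vector $(t_1,\dots,t_N)$. Put $t=\sum_kt_k$. Then $t=O(\log K)$ and $\log K'\ge\log K-O(\log\log K)$.

**A point of $\mathcal R$.** Draw $c$ uniformly from $\mathcal S$ and put $X_{k,i}=z_{k,i}(c)$. Independently, choose one of the $t$ pairs $(k,i)$ with $i\le t_k$ uniformly. Let $v=X_{k,<i}$, and let $V$ be the conditional law of $X_{k,i}$ given $X_{k,<i}=v$. Draw $\theta$ from $\frac1{K'}\sum_{c'\in\mathcal S}P_{c',v}$. Let $(h,a,b)\in\mathcal R$ be the expectation of $(H(V),\mathbb E_VA(\theta,\cdot),\mathbb E_VB)$.

At most one context leads on a given prefix, so $X_{k,\le t_k}$ determines $c$ for each $k$. The chain rule for entropy gives

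$$
th=N\log K'.\tag{7}
$$

**A close rival.** Take $r=t_k-1$ in (6), drop the terms with $i>t_j$, and average over $k$ and $c\in\mathcal S$. This gives

$$
\Lambda+D\ge\frac tN\big(D+(N-1)b\big).\tag{8}
$$

**A random rival.** Put $\xi(c,c')=\sum_k\sum_{i\le t_k}\xi_{k,i}(c,c')\ge0$. By (5), its mean over all pairs in $\mathcal S^2$ is at least $ta$. The diagonal terms equal $Dt$, so its mean over distinct pairs is at least $ta-Dt/K'$.

In (4), keep only the rivals in $\mathcal S$ and the steps $i\le t_k$. Average over $c\in\mathcal S$ and apply Jensen's inequality. With (7), this gives

$$
\Lambda\ge\log(K'-1)+ta-\frac{Dt}{K'}=\frac tN(h+Na)-o(1).\tag{9}
$$

By (7), $h>0$ and $t/N=(\log K')/h$. So (2), (8) and (9) give $\Lambda\ge\alpha_N\log K'-D-o(1)$. $\square$

To prove (i), suppose that more than $K^{1-\zeta/(2\alpha_N)}$ contexts have a prompt with error, or odds, below $K^{\alpha_N-\zeta}e^{-DT}$. This threshold is at most $K^{-\zeta}$. By (3), for large $K$ these prompts have $o_c\le e^{\Lambda-DT}$, where

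$$\Lambda=(\alpha_N-\zeta)\log K+D+\log4<D\min_km_k.$$

Delete all other contexts, which can only decrease the odds. Since $\alpha_N\ge1$, at least $\sqrt K$ contexts remain. Lemma A.1 gives $\Lambda\ge(\alpha_N-\zeta/2)\log K-O(\log\log K)$, a contradiction for large $K$.

### A.3 The construction

**Blocks.** Write a minimiser of (2) as a finite convex combination of points given by pairs $(\theta_j,V_j)$. For large $n$, let $\bar\theta\in\Theta^n$ consist of runs of the $\theta_j$, with lengths approximately proportional to their weights. Consider all words in $\mathcal X^n$ whose empirical distribution on run $j$ is one fixed closest approximation to $V_j$. By Bertrand's postulate, we can keep a prime number $M$ of these words while discarding at most half. Call them *blocks* and identify them with the field $\mathbb F_M$.

The numbers

$$
h=\frac{\log M}n,\qquad a=\frac1n\sum_iA(\bar\theta_i,x_i),\qquad b=\frac1n\sum_iB(x_i)
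$$

are the same for every block $x$. By Stirling's formula, they converge to the minimiser as $n\to\infty$. Put $J=\max\{h+Na,\ D+(N-1)b\}$. Fix $n$ so that $M\ge N$ and

$$
J/h\le\alpha_N+\tfrac12\zeta\min\{1,D\}.\tag{10}
$$

**Names.** We use the polynomial codes of Rosenbloom and Tsfasman (1997). Let $L=\lceil\log_MK\rceil$. The contexts are $K$ distinct polynomials in $\mathbb F_M[y]$ of degree less than $L$. Fix distinct $\omega_1,\dots,\omega_N\in\mathbb F_M$. The *$k$-th name* of $c$ lists its $L$ coefficients in increasing powers of $y-\omega_k$, read as $L$ blocks.

Let $\ell_k(c,c')$ be the number of initial blocks on which the $k$-th names of $c$ and $c'$ agree. Agreement on $s_k$ initial blocks for every $k$ makes $c-c'$ divisible by $\prod_k(y-\omega_k)^{s_k}$. This gives the following fact.

> **(F)** Prescribing the first $s_k$ blocks of the $k$-th name, for every $k$, leaves at most $M^{\max\{0,\,L-\sum_ks_k\}}$ contexts.

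In particular, $\sum_k\ell_k(c,c')<L$ whenever $c\ne c'$.

**Examples and task.** Fix a message $x_0$ and $N$ distinct *headers* in $\mathcal X^{N+1}$ that do not start with $x_0$. Fix a message $x^\circ$ with $B(x^\circ)=0$. The $k$-th example of $c$ consists of header $k$, the $k$-th name of $c$, and copies of $x^\circ$ up to length $m_k$. It fits for large $K$, because $nL=(\log K)/h+O(1)$ and $1/h\le J/(Dh)\le\alpha_N/D+\zeta/2$.

All contexts use one common intention for the first message. If that message is not $x_0$, they keep this intention for $N$ further steps. The chain then continues to length $m_k$ if it began with header $k$, and stops at once if it began with no header.

If the first message is $x_0$, the context spells its index in binary, using two intentions with different rows. It repeats each bit a fixed, large number of times and then stops. With enough repetitions, the index can be decoded with probability at least $3/4$. The decoding sets show that $x_0$ is discriminating.

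**Intentions after a header.** To *promote* a message $x$ means to use an intention maximising $W(x|\cdot)$. To *suppress* it means to use one minimising $W(x|\cdot)$. Blocks are promoted or suppressed message by message. Put $w=\lceil L^{N/(N+1)}\rceil$.

Suppose that header $k$ has been followed by a word $v$ of $ni$ messages, where $0\le i<L$. For the next $n$ steps, context $c'$ acts as follows.

1. If its own $k$-th name starts with $v$, it promotes the next block of that name.
2. Otherwise, call a context $c''$ *flagged* if its $k$-th name starts with $v$ and
$$i+\sum_{j\ne k}\ell_j(c',c'')\ge L+Nw.$$
If any context is flagged, $c'$ takes the first one in a fixed order as its *target*. It suppresses the next block of the target's $k$-th name.
3. If neither rule applies, it uses $\bar\theta$.

After $nL$ such steps, it promotes $x^\circ$ if its own name has appeared, and suppresses $x^\circ$ otherwise. This rule is deterministic and reads only the current chain.

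**Loss against one rival.** Fix $c'\ne c$, and write $\ell_k=\ell_k(c,c')$ and $\ell=\sum_k\ell_k<L$. Consider the $k$-th example of $c$. Its header has loss $(N+1)D$. After the header, $c$ always promotes the next message $x$. The loss of that step is therefore $A(\theta,x)\le D$, where $\theta$ is the intention of $c'$. The final copies of $x^\circ$ have loss zero.

Rule 1 applies to the blocks with $i\le\ell_k$. Their total loss is at most $(\ell_k+1)nD$.

Call a later block *exceptional* if rule 2 applies and the suppressed block differs from the actual one. Its target $c''$ then has $\ell_k(c,c'')=i$. So different exceptional blocks have different targets, and each of these targets satisfies

$$
\ell_k(c,c'')+\sum_{j\ne k}\ell_j(c',c'')\ge L+Nw.
$$

Round each of these $N$ terms down to a multiple of $w$. Their sum is still at least $L$. Given $c$ and $c'$, the rounded vector prescribes initial segments of all $N$ names of $c''$, so by (F) it determines $c''$. There are thus at most $(1+L/w)^N=o(L)$ exceptional blocks, each with loss at most $nD$.

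Every other block has loss $nb$ under rule 2 and $na\ge nb$ under rule 3. Once $i+\ell-\ell_k\ge L+Nw$, the context $c$ is itself flagged. Hence rule 3 applies at most $L-\ell+Nw$ times. Since $w=o(L)$, the loss in example $k$ is at most

$$
n\big[\ell_kD+(L-\ell_k)b+(L-\ell)(a-b)\big]+o(L).
$$

Summing over $k$ bounds the total loss by

$$
n\big[\ell\,(D+(N-1)b)+(L-\ell)Na\big]+o(L),
$$

uniformly in $c$, $c'$ and the lengths.

**Summing over rivals.** There are at most $L^N$ vectors $(\ell_1,\dots,\ell_N)$. By (F), each belongs to at most $e^{nh(L-\ell)}$ rivals. Therefore (4) gives

$$
\begin{aligned}
e^{DT}o_c&\le L^N\max_{0\le\ell\le L}\exp\Big(n\big[\ell(D+(N-1)b)+(L-\ell)(h+Na)\big]+o(L)\Big)\\
&\le e^{nLJ+o(L)}=K^{J/h+o(1)}.
\end{aligned}
$$

Together with (10) and (3), this proves (ii) for both the odds and the error. $\square$

## B Proofs of Corollary 4.1 and Propositions 4.2 and 4.4

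**Corollary 4.1.** Put $\rho=\delta/(1-\delta)<1$. An example of length $m$ with ambiguity at most $\delta$ has $o_c\le\rho$. Lemma A.1, with $N=1$ and $\Lambda=Dm+\log\rho<Dm$, gives the lower bound.

For the upper bound, apply the odds form of Theorem 3.2(ii) with

$$m=\big\lceil(\alpha_1/D+\zeta+\zeta/D)\log K+D^{-1}\log(1/\rho)\big\rceil.$$

It gives $o_c\le\rho$. The intention rule is deterministic, so the ambiguity is at most $\delta$. Finally, $\zeta$ is arbitrary and $K_0$ does not depend on $\delta$. $\square$

**Proposition 4.2.** Write $J_N=\max\{h+Na,\ D+(N-1)b\}$. We have $b\le a\le J_1-h$ and $D\le J_1$. Hence $J_N\le NJ_1-(N-1)h$, which proves the first claim.

For the limit, take $\theta,x,x'$ attaining $\Delta$. Let $V$ put mass $p=(\log N)/N$ on $x'$ and the rest on $x$. Then $h\ge p\log(1/p)$ and $b\le a=p\Delta$, so

$$
\alpha_N\le1+\frac{D+Np\Delta}{p\log(1/p)}=(\Delta+o(1))\frac N{\log N}.
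$$

This settles the case $\Delta=0$. If $\Delta>0$, put $\beta=(\log N)/\Delta$. Gibbs' inequality gives, for every $\theta$ and $V$,

$$
H(V)-\beta\,\mathbb E_VA(\theta,\cdot)\le\log\sum_xe^{-\beta A(\theta,x)}.
$$

If $A(\theta,\cdot)$ has a zero, its other values are at least $\Delta$, and the right side is at most $|\mathcal X|/N$. If it has no zero, the right side is negative for large $N$. Thus $h\le\beta a+|\mathcal X|/N$ on $\mathcal R$. Using $J_N\ge Na$ and $J_N\ge D$, we obtain

$$\alpha_N\ge \frac{N}{\beta+|\mathcal X|/D}=(\Delta-o(1))\frac N{\log N}.\qquad\square$$

**Proposition 4.4.** We use the averaging argument of Plotkin (1960). Give each context a prompt that minimises its odds, viewed as a word in $\{0,1\}^T$. Let $d(c,c')$ be the Hamming distance between two prompts.

Apart from the common stopping factor, each likelihood is now a fixed mixture of products of rows of $W$. Changing one message therefore changes it by a factor of at most $4$. The term of $c'$ in $o_c$ and the term of $c$ in $o_{c'}$ thus have product at least $4^{-2d(c,c')}$, and sum at least $2\cdot4^{-d(c,c')}$. Hence

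$$\sum_co_c\ge\sum_{c\ne c'}4^{-d(c,c')}.$$

Each position separates at most $K^2/2$ ordered pairs, so the mean distance is at most $TK/(2(K-1))$. Jensen's inequality gives $\sum_co_c\ge K(K-1)2^{-TK/(K-1)}$. $\square$

## C Proof of Theorem 4.3

### C.1 Necessity

We use a change of measure, in the spirit of Dueck and Körner (1979). The hypothesis implies that $o_c\le\rho$ with probability at least $\pi$ under each $c$. This event concerns only the messages. We may therefore draw each intention afresh from $P_{c,v}$, which preserves the law of the messages given $c$.

The odds against $c$ start at $K-1\ge1$. On the event above, they fall below $1$ at some first time. Choose $t_c$ so that the event $F_c$, that $o_c\le\rho$ and this first time is $t_c$, has probability at least $\pi/m$. At least $K/m$ contexts share one value $t_c=t$.

Let $Q$ draw $c$ uniformly from these contexts, and then draw the intentions and messages $(\theta_i,X_i)_{i\le m}$ conditioned on $F_c$. All expectations and informations below refer to $Q$. Put $U_i=(c,\theta_{\le i},X_{<i})$. The chain rule for divergence, with the nonnegative intention terms dropped, gives

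$$
\sum_{i\le m}\mathbb E\log\frac{Q(X_i|U_i)}{W(X_i|\theta_i)}\le\log\frac m\pi.\tag{11}
$$

Given $c$ and all messages, $\theta_i$ has law $P_{c,X_{<i}}(\theta)W(X_i|\theta)/q_c(X_i|X_{<i})$. The divergence of this law from $P_{c,X_{<i}}$ is nonnegative, so

$$
\mathbb E\log q_c(X_i|X_{<i})\le\mathbb E\log W(X_i|\theta_i).\tag{12}
$$

**Steps up to $t$.** At time $t$, the posterior of $c$ in the original language exceeds $1/2$. In particular, $X_{\le t}$ determines $c$. It follows that

$$
\log\frac Km\le\sum_{i\le t}I(U_i;X_i|X_{<i}),\qquad
\log\frac K2\le\sum_{i\le t}\mathbb E\log\frac{q_c(X_i|X_{<i})}{\bar q(X_i|X_{<i})},
$$

where $\bar q(\cdot|v)$ is the posterior average of the laws $q_{c'}(\cdot|v)$.

This average is a mixture of rows of $W$, with weights determined by $v$. Draw $\bar\theta$ from those weights. By concavity, $\log\bar q(x|v)\ge\mathbb E_{\bar\theta}\log W(x|\bar\theta)$.

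For each $i$, $v$ and $\bar\theta$, the law of $(U_i,X_i)$ given $X_{<i}=v$ defines a point of $\mathcal L$. Let $(h_1,g_1,s_1)$ be the average of these points over $i\le t$, $v$ and $\bar\theta$. Using (12), we obtain

$$th_1\ge\log(K/m),\qquad tg_1\ge\log(K/2).$$

**Steps after $t$.** The odds are at least $1$ at time $t-1$, and hence at least $e^{-D}$ at time $t$. So

$$
\log\frac1\rho-D\le\sum_{i>t}\mathbb E\log\frac{q_c(X_i|X_{<i})}{\bar q_{-c}(X_i|X_{<i})},
$$

where $\bar q_{-c}$ is the posterior average over the rivals only. Its mixing weights are determined by $(c,X_{<i})$. Conditioning on this pair and averaging as before gives $(h_2,g_2,s_2)\in\mathcal L$ with

$$(m-t)g_2\ge\log(1/\rho)-D.$$

If $t=m$, any point of $\mathcal L$ will do.

By (11), $ts_1+(m-t)s_2\le\log(m/\pi)$. The set $\mathcal L$ is compact. Divide the inequalities by $m$, and pass to a subsequence along which $t/m$ and both points converge. This gives the stated conditions.

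### C.2 Sufficiency

We first adapt the greedy packing of Feinstein (1954).

**Lemma C.1.** *Let $(h,g,s)\in\mathcal L$ and $\zeta>0$. For all large $n$ and every integer $1\le M\le\max\{1,e^{n(h-2\zeta)}\}$, there are words $\bar\theta,\theta^{(1)},\dots,\theta^{(M)}\in\Theta^n$ and disjoint sets $G_1,\dots,G_M\subseteq\mathcal X^n$ such that*
$$
W^n(G_j|\theta^{(j)})\ge\tfrac12e^{-n(s+\zeta)},\qquad
\frac{W^n(x|\theta^{(j)})}{W^n(x|\bar\theta)}\ge e^{n(g-\zeta)}\quad\text{for all }x\in G_j.
$$

*Proof.* Approximate the point within $\zeta/2$ by a finite convex combination, and divide the $n$ positions according to its weights. This gives a product law $Q$ for a pair of words $(U,X)$, together with a word $\bar\theta$. Let $\mathcal T(U)$ be the set of words $x$ satisfying

$$
\frac{Q(x|U)}{Q(x)}\ge e^{n(h-\zeta)},\qquad
\frac{W^n(x|\theta(U))}{W^n(x|\bar\theta)}\ge e^{n(g-\zeta)},\qquad
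\frac{Q(x|U)}{W^n(x|\theta(U))}\le e^{n(s+\zeta)}.
$$

By the law of large numbers, $X\in\mathcal T(U)$ with probability at least $3/4$ for large $n$. By the first inequality, each set $\mathcal T(U)$ has mass at most $e^{-n(h-\zeta)}$ under the marginal law of $X$.

Suppose that fewer than $M$ sets have been chosen, each inside some $\mathcal T(U)$. Their union $G$ has mass at most $e^{-n\zeta}\le1/4$. So some value of $U$ satisfies $Q(\mathcal T(U)\setminus G\,|\,U)\ge1/2$. Take $\mathcal T(U)\setminus G$ as the next set and $\theta(U)$ as its word. The other two inequalities give the required bounds. $\square$

Since $R,E>0$, we have $0<\tau<1$ and $h_1,g_1,g_2>0$. Fix a small $\zeta>0$. Apply the lemma to the first point, with length $n$ and $M=\lfloor e^{n(\min\{h_1,g_1\}-2\zeta)}\rfloor$. Apply it to the second point with a single set and length $n'=\lceil n^2(1-\tau)/\tau\rceil$.

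The contexts are the strings in $\{1,\dots,M\}^n$. A chain consists of $n$ segments of length $n$ and a final segment of length $n'$. Segment $j\le n$ *matches* context $c$ if it lies in $G_{c_j}$.

In segment $j$, context $c$ uses $\theta^{(c_j)}$ if all earlier segments matched it, and $\bar\theta$ otherwise. In the final segment it uses the words from the second application: $\theta^{(1)}$ if all $n$ segments matched, and $\bar\theta$ otherwise.

Under $c$, the event that all $n$ segments match and the final segment lies in its set has probability at least

$$2^{-n-1}\exp\big(-n^2(s_1+\zeta)-n'(s_2+\zeta)\big).$$

At most $M^{n-j+1}$ rivals first differ from $c$ in digit $j$. On this event, such a rival acts like $c$ before segment $j$ and gains a factor of at most $e^{nD}$ in that segment. Since the sets are disjoint, it uses the words $\bar\theta$ afterwards. Therefore

$$
o_c\le\sum_{j=1}^nM^{n-j+1}e^{nD}e^{-(n-j)n(g_1-\zeta)}e^{-n'(g_2-\zeta)}\le nMe^{nD}e^{-n'(g_2-\zeta)}.
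$$

The intention rule is deterministic, so $o_c=\epsilon/(1-\epsilon)$. The length is $m=n^2+n'$, the number of contexts is $M^n$, and $nMe^{nD}=e^{o(m)}$. Letting $n\to\infty$, with $\zeta\to0$ sufficiently slowly, achieves $(R,E,S)$. $\square$
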